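\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Icap}{I_{\cap}}
\newcommand{\Ipart}{I_{\partial}}
\newcommand{\Idep}{I_{\mathrm{dep}}}
\newcommand{\sep}{\cdot}
\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}
\newcommand{\IdAB}{\ax{Id}\ensuremath{_{A,B}}}

\begin{document}

\title{Nonnegative Completion of Unique Information for Any Number of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
James, Emenheiser, and Crutchfield used dependency constraints to define a unique
information $\Idep$. They proved that, for two sources, it gives a nonnegative partial
information decomposition that obeys the identity axiom but not the Blackwell property.
We extend this theorem to any number of finite-valued sources, with the identity axiom
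imposed on every pair of source groups that together contain all the sources. Our
decomposition is explicit, continuous, and independent of how sources and outcomes are
labeled. No nonnegative decomposition with this independence obeys the axiom on any
further pair of non-nested groups. We also determine exactly which unique informations
admit a nonnegative completion. Ours equal $\Idep$ whenever that is possible, and are
otherwise as close to it as possible. In general a shared information then depends on
sources that it does not mention, as a known obstruction requires. For mutually
independent sources, a second construction removes this dependence and obeys the
identity axiom on all pairs.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A neuron has many inputs and a gene has many regulators. To say how such a system is
organized, one wants to know which groups of inputs carry which information about the
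output. The partial information decomposition (PID) of Williams and Beer~\cite{WB} poses
this question precisely. It divides the mutual information between several sources and a
target into atoms, one for each pattern of access. The framework leaves the sizes of the
atoms open.

James, Emenheiser, and Crutchfield~\cite{JEC} fixed these sizes for two sources. Their
measure $\Idep$ is the smallest gain in sources-target information caused by adding one
source-target marginal to a maximum entropy model. Their main result is that the induced
decomposition satisfies symmetry, self-redundancy, monotonicity, local positivity, and
identity, and yet is free of the Blackwell property. For three or more sources $\Idep$
supplies only the unique atoms. They left the remaining atoms undetermined in general,
and left open whether $\Idep$ is then monotone.

There is also a known obstruction. If the identity axiom is applied to two sources out of
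three, a label-independent decomposition must have a negative atom~\cite{RBOJ,MMWG}. This
is usually taken to mean that the bivariate theorem has no multivariate form. However, in
the bivariate theorem the two sources make up the whole system. In the obstruction a third
source is left over.

We show that this is the only problem. For every number of finite-valued sources, we
construct a decomposition with all the properties above, in which the identity axiom holds
for every pair of groups that leaves no source over. Each other non-nested pair is ruled
out by the obstruction. For two sources the construction returns $\Idep$. For more, it
returns the multivariate unique informations of Ref.~\cite{JEC} whenever any nonnegative
decomposition does. Its shared informations are computed from the whole system and can
change when a source is deleted. When the sources are mutually independent we give a
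second extension that is consistent under deletion as well.

Section~\ref{sec:background} fixes the axioms and reviews earlier work.
Section~\ref{sec:measure} gives the constructions and states the results.
Section~\ref{sec:examples} works through examples, one of which shows that the unmodified
$\Idep$ is not monotone. Section~\ref{sec:discussion} treats optimality and limitations.
The appendices contain the proofs.

\section{Background}
\label{sec:background}

All variables take finitely many values and logarithms have base two. The sources are
$X_i$ for $i\in N=\{0,\dots,n-1\}$, with $n\ge2$, and the target is $Y$. For a group
$A\subseteq N$ write $X_A=(X_i)_{i\in A}$ and
\begin{align*}
  f(A)=I(X_A;Y).
\end{align*}
We abbreviate $\{i\}$ to $i$.

\subsection{Atoms and Axioms}

An \emph{antichain} $\alpha$ is a nonempty family of nonempty groups, none containing
another. As in Ref.~\cite{JEC}, $0\sep12$ stands for $\{\{0\},\{1,2\}\}$. A group
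\emph{reaches} $\alpha$ if it contains a member of $\alpha$. We write
$\beta\preceq\alpha$ if every member of $\alpha$ reaches $\beta$.

A \emph{decomposition} assigns an atom $\Ipart(\beta)$ to each antichain, subject to
\ax{SR} below. The shared information of a family of groups is the sum of the atoms that
all of them reach:
\begin{align*}
  \Icap(\alpha)=\sum_{\beta\preceq\alpha}\Ipart(\beta).
\end{align*}
The shared informations determine the atoms by M\"obius inversion. The \emph{unique atom}
$\Ipart(i)$ is the only atom reached by $i$ and not by $N\setminus i$. A \emph{measure}
assigns a decomposition to each joint distribution. We consider these properties.

\begin{itemize}
\item[\ax{S}] $\Icap(\alpha)$ does not depend on the order in which $\alpha$ is listed,
  and permuting the sources permutes the decomposition. \hfill\emph{(symmetry)}
\item[\ax{SR}] The atoms reached by $A$ sum to $f(A)$. \hfill\emph{(self-redundancy)}
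\item[\ax{M}] If $\beta\preceq\alpha$ then $\Icap(\beta)\le\Icap(\alpha)$.
  \hfill\emph{(monotonicity)}
\item[\ax{LP}] Every atom is nonnegative. \hfill\emph{(local positivity)}
\item[\ax{EI}] One-to-one recoding of a source or of the target changes no atom.
  \hfill\emph{(invariance)}
\item[\ax{CO}] On fixed alphabets the atoms are continuous in the distribution.
  \hfill\emph{(continuity)}
\end{itemize}
Each pair of nonempty groups $A,B$ has its own identity statement.
\begin{itemize}
\item[\IdAB] If $Y$ and $X_{A\cup B}$ determine each other, then
  $\Icap(A\sep B)=I(X_A;X_B)$.
\end{itemize}
If one group contains the other, this follows from \ax{SR}. Call the pair \emph{covering}
if $A\cup B=N$. Our multivariate identity axiom is the following.
\begin{itemize}
\item[\ax{Id}] \IdAB{} holds for every covering pair. \hfill\emph{(identity)}
\end{itemize}
For $n=2$ this is the axiom of Harder, Salge, and Polani~\cite{HSP} used in
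Ref.~\cite{JEC}. One more property, often assumed tacitly, links different numbers of
sources.
\begin{itemize}
\item[\ax{SC}] Deleting a source that $\alpha$ does not mention leaves $\Icap(\alpha)$
  unchanged. \hfill\emph{(subsystem consistency)}
\end{itemize}
Finally, the Blackwell property \ax{BP}~\cite{BROJA} requires, in particular, that
$\Ipart(0)=0$ whenever the channels $p(x_0|y)$ and $p(x_1|y)$ coincide. When we say that
\ax{BP} fails, we mean that this requirement fails.

\subsection{The Bivariate Theorem}

Fix $i$ and treat the other sources as one variable $W=X_{N\setminus i}$. Let $q_1$ be the
maximum entropy distribution with the true $X_iY$ and $WY$ marginals, so that
$q_1(x_i,w,y)=p(x_i|y)\,p(w,y)$. Let $q_2$ be the maximum entropy distribution that also
has the true $X_iW$ marginal. The unique information of Ref.~\cite{JEC} is
\begin{align}
  \Idep(i)=\min\bigl\{I_{q_1}(X_i;Y|W),\ I_{q_2}(X_i;Y|W)\bigr\}.
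  \label{eq:idep}
\end{align}
That paper proves that for $n=2$ these are the unique atoms of a measure satisfying
\ax{S}, \ax{SR}, \ax{M}, \ax{LP}, and \ax{Id}, for which \ax{BP} fails.

One special case will recur. Let $X_i'$ be drawn from $p(x_i|y)$, conditionally
independently of the sources given $Y$. The first term in Eq.~\eqref{eq:idep} equals
$f(i)-I(X_i';W)$. If $X_i$ is independent of $W$, the second equals
$I_{q_2}(X_i;YW)\ge f(i)$. Hence
\begin{align}
  \Idep(i)=I(X_i';Y|W)=f(i)-I(X_i';W)
  \qquad\text{if $X_i$ is independent of $W$.}
  \label{eq:indep}
\end{align}

\subsection{Extant Results}

Reference~\cite{Liardi} surveys the proposed measures and their properties. Several are
nonnegative for every $n$, among them $I_{\min}$~\cite{WB}, the minimum mutual
information~\cite{BROJ}, and the measure of Ref.~\cite{MAR}. These violate the identity
axiom already for two sources, and they give no unique information to sources with
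identical channels.

Work on dependency constraints has gone in other directions. Kay and Ince~\cite{KI}
computed $\Idep$ for two Gaussian sources. Rauh et al.~\cite{RBOMJ} list it as continuous
and show that it is not additive. Ay, Polani, and Virgo~\cite{APV} used a constraint
lattice to split $f(N)$ into nonnegative terms for every $n$. Their terms are indexed by
groups, and redundancy is not among them.

Rauh, Bertschinger, Olbrich, and Jost~\cite{RBOJ} found the conflict between \ax{LP} and
the identity axiom for two sources out of three. Matthias et al.~\cite{MMWG} showed that
it occurs for every $n\ge3$ and that it disappears if \ax{EI} is given up. Lyu, Clark, and
Raviv~\cite{LCR,LCR2} give further impossibility results for decompositions that are
consistent across subsystems.

The closest work is that of Van Santen, Rosseel, and Marinazzo~\cite{VRM}. They find the
smallest and largest unique atoms of a nonnegative decomposition. For the target $Y=X_N$,
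they show that redundancy can equal mutual information on all pairs of groups exactly when
the sources' information diagram is nonnegative. We determine the whole range of the
vector of unique atoms, and we obtain the equality on covering pairs with no condition on
the sources. We know of no earlier measure satisfying \ax{LP}, \ax{Id}, and \ax{EI} for
all $n$.

\section{Completing Unique Information}
\label{sec:measure}

We first ask which unique informations are possible. We then split the remaining
information by a form of conditioning that never creates a negative piece.

\subsection{Feasible Unique Informations}

Let $h_i=\min_{A\subseteq N\setminus i}I(X_i;Y|X_A)$, the largest unique atom of
Ref.~\cite{VRM}. Let $Q$ be the set of $u\in\mathbb{R}^N$ such that, for every $i$,
\begin{align}
  0&\le u_i\le h_i, \label{eq:F1}\\
  f(i)-u_i&\le f(N\setminus i)-\sum_{j\ne i}u_j. \label{eq:F2}
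\end{align}

\begin{theorem}
\label{thm:feasible}
For every finite distribution, $Q$ is a nonempty polytope. A vector $u$ is the vector of
unique atoms of some nonnegative decomposition if and only if $u\in Q$.
\end{theorem}

The inequalities have a graphical form. Draw an \emph{arrow} $A\to A\cup i$ whenever
$i\notin A$, and also an arrow $i\to N\setminus i$ for each $i$. Call a function $\varphi$
on groups \emph{admissible} if $\varphi(\emptyset)=0$ and $\varphi$ does not decrease
along any arrow. Then $u\in Q$ exactly when $u\ge0$ and the \emph{remainder}
\begin{align*}
  g(A)=f(A)-\sum_{i\in A}u_i
\end{align*}
is admissible.

\subsection{Splitting the Remainder}

Call $\psi$ a \emph{part} of $\varphi$ if both $\psi$ and $\varphi-\psi$ are admissible.
We want to split an admissible $\varphi$ into a part that source $i$ lacks and a part that
it shares. Ordinary conditioning would take the first to be $\varphi(A\cup i)-\varphi(i)$.
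In the presence of synergy this can exceed $\varphi(A)$, which is why information
diagrams~\cite{Yeung} have negative cells.

We use shortest paths instead. A walk on groups may follow an arrow $A\to B$ at cost
$\varphi(B)-\varphi(A)$, or go against an arrow at no cost. Define
\begin{align*}
  (C_i\varphi)(A)&=\text{least cost of a walk from $\{i\}$ to $A$},\\
  D_i\varphi&=\varphi-C_i\varphi.
\end{align*}
Appendix~\ref{app:conditioning} shows that $C_i\varphi$ is the greatest part of $\varphi$
that vanishes at $i$.

Now fix an order $\pi$ of the sources and a set $T\subseteq N$. Start from $g$ and visit
the sources in the order $\pi$. At source $i$, apply $D_i$ if $i\in T$ and $C_i$ if
$i\notin T$. Call the result the \emph{slice} $g^\pi_T$. Every slice is admissible and
\begin{align}
  \sum_{T\subseteq N}g^\pi_T=g.
  \label{eq:slices}
\end{align}

\subsection{Quantifying Shared Information}

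The \emph{completion} of $u\in Q$ is defined by
\begin{align}
  \Icap(\alpha)=\sum_{i\in\bigcap_{A\in\alpha}A}u_i
  \;+\;\frac1{n!}\sum_{\pi}\sum_{T\subseteq N}\ \min_{A\in\alpha}g^\pi_T(A).
  \label{eq:completion}
\end{align}
Our measure is the completion of $u^*$, the point of $Q$ nearest in Euclidean distance to
$(\Idep(i))_{i\in N}$.

To state its properties, say that $f$ has a \emph{nonnegative diagram} if there are
$m_T\ge0$ with $f(A)=\sum_{T:\,T\cap A\ne\emptyset}m_T$ for all $A$. When $Y=X_N$, the
$m_T$ are the cells of the sources' information diagram~\cite{Yeung}. These cells are
nonnegative, for example, when the sources form a Markov chain~\cite{KY}.

\begin{theorem}
\label{thm:main}
For every $n\ge2$, the completion of $u^*$ is a measure on all finite distributions with
the following properties.
\begin{enumerate}
\item[(a)] It satisfies \ax{S}, \ax{SR}, \ax{M}, \ax{LP}, \ax{EI}, \ax{CO}, and the
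  identity axiom \ax{Id} for covering pairs. It fails \ax{BP}.
\item[(b)] Its unique atoms are $u^*$. They equal $(\Idep(i))_{i\in N}$ whenever some
  nonnegative decomposition has these unique atoms. For $n=2$ it is the $\Idep$
  decomposition.
\item[(c)] Suppose that the sources are conditionally independent given $Y$. Then every
  nonzero atom is reached by some single source, and
  \begin{align}
    \Icap(A\sep B)=f(A)+f(B)-f(A\cup B)
    \label{eq:coinfo}
  \end{align}
  for every covering pair. If in addition $f$ has a nonnegative diagram, then
  Eq.~\eqref{eq:coinfo} holds for every pair.
\item[(d)] Appending a source that is independent of $(X_N,Y)$ leaves the old atoms
  unchanged, and the new atoms are zero.
\end{enumerate}
\end{theorem}

Part (c) contains \ax{Id}, because sources that are functions of $Y$ are conditionally
independent given $Y$.

Several ingredients are borrowed. That minima of increasing functions give nonnegative
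atoms underlies $I_{\min}$~\cite{WB}, and Jansma and Rosas~\cite{JR} state it in general.
The description of a greatest part by shortest paths is the standard duality for
difference constraints. Averaging over orders goes back to Shapley~\cite{Shapley}, and was
applied to information decomposition in Ref.~\cite{APV}. The first assertion of (c) is
close in spirit to Sprumont's monotone allocation schemes for convex games~\cite{Sprumont}.

\subsection{Independent Sources}

Logic gates and randomized experiments have mutually independent inputs. In this setting
we can keep \ax{SC} as well. Put
\begin{align*}
  r_{ij}&=I(X_i';X_j)=r_{ji},\\
  s(A)&=f(A)-\sum_{i\in A}f(i)+\sum_{\{i,j\}\subseteq A}r_{ij},
\end{align*}
where the last sum is over two-element subsets. By Eq.~\eqref{eq:indep}, $r_{ij}$ is the
redundancy that $\Idep$ assigns to the two-source system $(X_i,X_j,Y)$. Define
\begin{align}
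  \Icap(\alpha)=\sum_{i:\ i\,\preceq\,\alpha}\Bigl(f(i)-\sum_{j\ne i}r_{ij}\Bigr)
  +\sum_{\{i,j\}:\ i\sep j\,\preceq\,\alpha}r_{ij}
  +\min_{A\in\alpha}s(A).
  \label{eq:independent}
\end{align}

\begin{theorem}
\label{thm:independent}
On finite distributions with any number of mutually independent sources and an arbitrary
target, Eq.~\eqref{eq:independent} satisfies \ax{S}, \ax{SR}, \ax{M}, \ax{LP}, \ax{EI},
\ax{CO}, \ax{SC}, and \IdAB{} for every pair of groups. It restricts to the $\Idep$
decomposition on every two-source subsystem, and it fails \ax{BP} for every $n$.
\end{theorem}

\section{Examples \& Comparisons}
\label{sec:examples}

\emph{Sum.} Let the sources be $n$ independent uniform bits and let $Y=\sum_iX_i$. All the
channels $p(x_i|y)$ coincide. Equation~\eqref{eq:indep} gives
$\Idep(i)=I(X_i';Y|W)\le f(i)$. This value is positive. Indeed, given that $W$ is all
zeros, $Y$ is $0$ or $1$ with equal probability, and $X_i'=1$ with probability $Y/n$.

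Independence gives $h_i=f(i)$, so Eq.~\eqref{eq:F1} holds for $u_i=\Idep(i)$. The
remainder is therefore increasing, and by symmetry $g(i)=g(j)\le g(N\setminus i)$ for
$j\ne i$. This is Eq.~\eqref{eq:F2}. So our measure has $\Ipart(i)=\Idep(i)>0$, whereas
$I_{\min}$ and the minimum mutual information give zero.

\emph{An infeasible $\Idep$.} Let $(X_0,X_1,X_2,Y)$ be uniform on the five words
\begin{align*}
  0000,\qquad 0001,\qquad 1000,\qquad 1011,\qquad 1111.
\end{align*}
Given $X_1=0$, the variables $X_0$ and $Y$ are independent uniform bits. Given $X_1=1$,
they are constant. Hence $I(X_0;Y|X_1)=0$ and $h_0=0$.

Now take $W=(X_1,X_2)$, and write $H_2$ for the binary entropy. Only $W=00$, which has
probability $3/5$, leaves $Y$ uncertain. It gives $Y=1$ probability $1/3$. Since
$p(X_0=1|Y=0)=1/2$ and $p(X_0=1|Y=1)=2/3$,
\begin{align*}
  I_{q_1}(X_0;Y|W)=\tfrac35\Bigl[H_2(\tfrac59)-\tfrac23-\tfrac13H_2(\tfrac13)\Bigr]
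  \approx0.011.
\end{align*}
Under $q_2$, the event $W\ne00$ forces $X_0=Y=1$. This uses all of
$p(X_0=1,Y=1)=2/5$, and the marginals then force $q_2=p$. So
\begin{align*}
  I_{q_2}(X_0;Y|W)=\tfrac35\bigl[2H_2(\tfrac13)-\log3\bigr]\approx0.151.
\end{align*}
Thus $\Idep(0)>h_0$. No nonnegative decomposition has this unique atom, so the passage to
$u^*$ cannot be omitted.

The example also answers the monotonicity question of Ref.~\cite{JEC}. Applied to the pair
$(X_0,X_1)$, $\Idep$ gives $\Icap(0\sep1)=f(0)$. Applied to all three sources it gives
$\Icap(0\sep12)=f(0)-\Idep(0)<f(0)$. These values violate \ax{M}.

\emph{Copies.} Let $n=3$ and $Y=X_N$. The table lists the nonzero atoms for three
independent uniform bits (\textsc{Copy}), and for two independent uniform bits together
with their parity (\textsc{Xor Copy}). The last column follows from
Appendices~\ref{app:properties} and~\ref{app:limits}.

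\begin{center}
\begin{tabular}{lll}
\hline
 & $I_{\min}$ & Completion of $u^*$\\
\hline
\textsc{Copy} & $0\sep1\sep2$, $01\sep02\sep12$, $012$: one bit each\quad
  & $0$, $1$, $2$: one bit each\\
\textsc{Xor Copy}\quad & $0\sep1\sep2$, $01\sep02\sep12$: one bit each
  & the three $i\sep j$ and the three $i\sep jk$: $1/3$ bit each\\
\hline
\end{tabular}
\end{center}

\section{Discussion}
\label{sec:discussion}

\subsection{Covering versus Noncovering Pairs}

Theorem~\ref{thm:main} secures the identity axiom on every pair where it can hold. For
three sources, its error on the other pairs is also as small as it can be. Part (a) below
is the argument of Refs.~\cite{RBOJ,MMWG}, written for groups.

\begin{proposition}
\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that neither of $A,B$ contains the other and that $A\cup B\ne N$. No
  measure on all finite $n$-source distributions satisfies \ax{S}, \ax{SR}, \ax{LP},
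  \ax{EI}, and \IdAB.
\item[(b)] Let $n=3$ and $Y=X_N$. Put $c=I(X_0;X_1)-I(X_0;X_1|X_2)$ and
  $e_{ij}=\Icap(i\sep j)-I(X_i;X_j)$. Every nonnegative decomposition has $e_{ij}\ge0$ and
  $e_{01}+e_{02}+e_{12}\ge\max\{0,-c\}$. The measure of Theorem~\ref{thm:main} has
  $e_{ij}=\max\{0,-c\}/3$ for each pair.
\end{enumerate}
\end{proposition}

Part (a) also shows that \ax{SC} cannot be added to Theorem~\ref{thm:main}. It would carry
the two-source identity axiom to a noncovering pair in a three-source system. The proof
uses only pairwise independent sources, so mutual independence cannot be weakened to
pairwise independence in Theorem~\ref{thm:independent}.

\subsection{Shortcomings}

Without \ax{SC}, the redundancy that Theorem~\ref{thm:main} assigns to two sources can
change when a third is included, except in cases such as part (d). It describes their role
in a specified system. The measure of Theorem~\ref{thm:independent} has no such
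dependence, but it is a different measure, and for $n\ge3$ its unique atoms can exceed
$\Idep(i)$.

We do not claim that the axioms single out either construction. Both leave open the
operational meaning of $\Idep$, and both use minima, so we claim continuity and not
smoothness. Given $f$ and $u^*$, Eq.~\eqref{eq:completion} takes $n!\,(2^n-1)$
shortest-path computations on a graph with $2^n$ vertices. This avoids listing the doubly
exponential antichain lattice, but it is still practical only for small $n$.

\section{Conclusion}
\label{sec:conclusion}

The bivariate theorem for $\Idep$ extends to any number of finite-valued sources on the
original lattice, provided the identity axiom is asked of covering pairs. Among non-nested
pairs these are exactly the ones on which a symmetric, invariant, nonnegative measure can
satisfy it. For mutually independent sources the restriction disappears.

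The completion uses only the mutual informations $f(A)$ and a proposed vector of unique
informations. It can therefore also be applied to other measures that quantify only unique
information, such as that of Ref.~\cite{BROJA}.

\appendix

\section{Parts and Conditioning}
\label{app:conditioning}

Admissible functions are nonnegative, increase with inclusion, and are closed under sums.
Two facts follow. A part of a part of $\varphi$ is a part of $\varphi$. And if $\psi$ is a
part of $\varphi$, then
\begin{align}
  A\subseteq B\ \text{ and }\ \varphi(A)=\varphi(B)
  \quad\Longrightarrow\quad \psi(A)=\psi(B).
  \label{eq:flat}
\end{align}

\begin{lemma}
\label{lem:greatest}
If $\varphi$ is admissible, then $C_i\varphi$ is the pointwise greatest part of $\varphi$
that vanishes at $i$.
\end{lemma}

\begin{proof}
A function $\psi$ is a part of $\varphi$ exactly when $\psi(\emptyset)=0$ and
\begin{align}
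  0\le\psi(B)-\psi(A)\le\varphi(B)-\varphi(A)
  \quad\text{for every arrow }A\to B.
  \label{eq:part}
\end{align}
Costs are nonnegative and the step from $\{i\}$ to $\emptyset$ is free. So $C_i\varphi$
vanishes at $i$ and at $\emptyset$. A walk to $B$ extends to $A$ for free, and a walk to
$A$ extends to $B$ at cost $\varphi(B)-\varphi(A)$. Hence $C_i\varphi$ satisfies
Eq.~\eqref{eq:part}.

If $\psi$ is any part, Eq.~\eqref{eq:part} shows that each step of a walk raises $\psi$ by
at most the cost of that step. So $\psi(i)=0$ implies $\psi\le C_i\varphi$.
\end{proof}

Call $\varphi$ \emph{tight} if $\varphi(N\setminus j)=\varphi(N)$ for every $j$. A tight
function that vanishes at $\emptyset$ and increases with inclusion is admissible, because
$\varphi(j)\le\varphi(N)=\varphi(N\setminus j)$. Recall that $\varphi$ is
\emph{submodular} if, for $j\notin A$, the increment $\varphi(A\cup j)-\varphi(A)$ does
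not increase as $A$ grows.

\begin{lemma}
\label{lem:submodular}
If $\varphi$ is admissible, tight, and submodular, then
$(C_i\varphi)(A)=\varphi(A\cup i)-\varphi(i)$. This function is again admissible, tight,
and submodular.
\end{lemma}

\begin{proof}
Put $\psi(A)=\varphi(A\cup i)-\varphi(i)$. It is submodular and vanishes at $\emptyset$
and at $i$. For $j\notin A$,
\begin{align*}
  0\le\psi(A\cup j)-\psi(A)\le\varphi(A\cup j)-\varphi(A).
\end{align*}
For $j\ne i$ the upper bound is submodularity, and for $j=i$ the middle term is zero. So
$\psi$ and $\varphi-\psi$ increase with inclusion. Taking $A=N\setminus j$ shows that both
are tight. Hence both are admissible, and Lemma~\ref{lem:greatest} gives
$\psi\le C_i\varphi$. The walk that climbs from $\{i\}$ to $A\cup i$ and then descends to
$A$ costs $\psi(A)$, which gives the reverse inequality.
\end{proof}

The next lemma is the threshold representation of Ref.~\cite{JR}. We include its short
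proof.

\begin{lemma}
\label{lem:layers}
Let $\varphi$ increase with inclusion, with $\varphi(\emptyset)=0$. For
$0<t\le\varphi(N)$, let $\beta_t$ be the antichain of minimal groups $A$ with
$\varphi(A)\ge t$. Then the M\"obius inverse of
$\alpha\mapsto\min_{A\in\alpha}\varphi(A)$ assigns to $\beta$ the length of
$\{t:\beta_t=\beta\}$.
\end{lemma}

\begin{proof}
A group $A$ reaches $\beta_t$ exactly when $\varphi(A)\ge t$. Thus
$\beta_t\preceq\alpha$ exactly when $t\le\min_{A\in\alpha}\varphi(A)$. Integrate over $t$.
\end{proof}

We call the $\beta_t$ the \emph{levels} of $\varphi$. If $\varphi$ is admissible, a level
reached by $i$ is also reached by $N\setminus i$. So no level of an admissible function is
the antichain of a unique atom.

\section{Properties of the Completion}
\label{app:properties}

This appendix proves Theorems~\ref{thm:feasible} and~\ref{thm:main}.

\subsection*{Self-redundancy, nonnegativity, and monotonicity}

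Let $u\in Q$. For $\alpha=\{A\}$, Eqs.~\eqref{eq:slices} and~\eqref{eq:completion} give
$\Icap(A)=\sum_{i\in A}u_i+g(A)=f(A)$. This is \ax{SR}.

The M\"obius inverse of the first term of Eq.~\eqref{eq:completion} places mass $u_i\ge0$
on the unique atom of source $i$. By Lemma~\ref{lem:layers}, each slice places nonnegative
mass on its levels, and so none on a unique atom. Hence \ax{LP} holds and
$\Ipart(i)=u_i$. Property \ax{M} follows from \ax{LP}.

\subsection*{Feasibility}

We have just shown that each $u\in Q$ has a nonnegative completion. Conversely, take a
nonnegative decomposition with unique atoms $u$. Then $g(A)$ is the sum of the non-unique
atoms reached by $A$, so $g$ increases with inclusion. Every non-unique atom reached by
$i$ is reached by $N\setminus i$, so $g(i)\le g(N\setminus i)$. Thus $g$ is admissible and
$u\in Q$.

To see that $Q$ is nonempty, take $u=h$. Equation~\eqref{eq:F1} holds, so $g$ increases
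with inclusion. If $A$ attains the minimum defining $h_i$, then
\begin{align*}
  g(i)\le g(A\cup i)=g(A)\le g(N\setminus i).
\end{align*}
So $h\in Q$. This proves Theorem~\ref{thm:feasible}.

If some nonnegative decomposition has unique atoms $(\Idep(i))_i$, then this vector lies
in $Q$ and so equals $u^*$. For $n=2$ this is always the case, by the bivariate theorem of
Ref.~\cite{JEC}. The two unique atoms then determine the other two through \ax{SR}. This
proves Theorem~\ref{thm:main}(b). The Sum example of Sec.~\ref{sec:examples} now shows
that \ax{BP} fails for every $n$.

\subsection*{Symmetry and invariance}

The construction uses only $f$ and the numbers $\Idep(i)$. These are unchanged by
one-to-one recoding, which gives \ax{EI}. A permutation of the sources permutes these
data, the arrows, and the coordinates of $Q$. It preserves Euclidean distance and the set
of all orders $\pi$. Also, Eq.~\eqref{eq:completion} treats $\alpha$ as an unordered
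family. This gives \ax{S}.

\subsection*{Continuity}

We use a consequence of Hoffman's bound~\cite{Hoffman}. For a fixed matrix $M$, the
nonempty polyhedra $\{x:Mx\le b\}$ depend Lipschitz continuously on $b$ in the Hausdorff
metric. We also use the fact that the optimizer of a jointly continuous objective over a
continuously varying compact set is continuous if it is always unique.

Apply both facts to the entropy on the polytopes of distributions with given marginals.
They show that $q_1$, $q_2$, and $\Idep(i)$ are continuous in $p$. Since $f$ and $h$ are
continuous, the same facts applied to the distance on $Q$ show that $u^*$ is continuous.
So $g$ is continuous.

Costs are nonnegative, so a cheapest walk need not repeat a vertex. Hence
$(C_i\varphi)(A)$ is the minimum of finitely many linear functions of $\varphi$. The
slices and Eq.~\eqref{eq:completion} are therefore continuous. This gives \ax{CO}.

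\subsection*{Identity}

Suppose that the sources are conditionally independent given $Y$. Then
$f(A)=H(X_A)-\sum_{i\in A}H(X_i|Y)$ is submodular, so $h_i=f(N)-f(N\setminus i)$. For each
$i$ we have $q_1=p$. Since $p$ also meets the additional constraint that defines $q_2$, we
have $q_2=p$. Thus $\Idep(i)=h_i$. As $h\in Q$, it follows that $u^*=h$. The remainder $g$
is admissible, tight, and submodular.

Fix an order $\pi$. By repeated use of Lemma~\ref{lem:submodular}, applying $C_j$ for
every $j$ in an initial segment $S$ of $\pi$ produces the admissible, tight, submodular
function
\begin{align*}
  \varphi_S(A)=g(A\cup S)-g(S).
\end{align*}
In particular $g^\pi_\emptyset=\varphi_N=0$.

Now let $T\ne\emptyset$. Let $i$ be the first element of $T$ in the order $\pi$, and let
$S$ be the set of sources before $i$. Then $g^\pi_T$ is a part of $D_i\varphi_S$. By
Lemma~\ref{lem:submodular},
\begin{align*}
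  (D_i\varphi_S)(i)=\varphi_S(i)=(D_i\varphi_S)(N).
\end{align*}
Equation~\eqref{eq:flat} gives $g^\pi_T(i)=g^\pi_T(N)$. So source $i$ reaches every level
of this slice. Each unique atom is reached by its own source. Hence every nonzero atom is
reached by a single source.

If $A\cup B=N$, every nonzero atom is therefore reached by $A$ or by $B$.
Inclusion-exclusion gives $f(N)=f(A)+f(B)-\Icap(A\sep B)$, which is
Eq.~\eqref{eq:coinfo}. If $Y$ determines the sources, then $f(A)=H(X_A)$ and the right
side of Eq.~\eqref{eq:coinfo} is $I(X_A;X_B)$. This proves \ax{Id} and completes
Theorem~\ref{thm:main}(a).

Finally, suppose in addition that $f$ has a nonnegative diagram. Let $\chi_T(A)$ be $1$ if
$A$ meets $T$, and $0$ otherwise. Then $u_i^*=m_{\{i\}}$ and
$g=\sum_{|T|\ge2}m_T\chi_T$. Every nonnegative combination of such $\chi_T$ is admissible,
tight, and submodular. By Lemma~\ref{lem:submodular}, $C_i$ deletes from such a
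combination the terms with $i\in T$, and $D_i$ keeps exactly those terms. Hence
$g^\pi_T=m_T\chi_T$ for $|T|\ge2$, and the other slices vanish.

The only nonzero atoms are thus the $m_T$, each placed on the antichain of the singletons
of $T$. Such an atom is reached by $A\cup B$ exactly when it is reached by $A$ or by $B$.
Inclusion-exclusion gives Eq.~\eqref{eq:coinfo} for all pairs. This proves
Theorem~\ref{thm:main}(c).

\subsection*{Irrelevant sources}

Append a source $X_n$ independent of $(X_N,Y)$. Fix $i\in N$ and one of the two maximum
entropy problems for the enlarged system. The $(X_N,Y)$ marginal of any feasible
distribution is feasible for the old problem. So its entropy is at most the old maximum
plus $H(X_n)$. The product of the old maximizer with $p(x_n)$ is feasible and attains this
bound. Hence $\Idep(i)$ is unchanged.

Since $f(A\cup n)=f(A)$ for all $A$, the new polytope is $Q\times\{0\}$ and the new
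nearest point is $(u^*,0)$. The new remainder ignores $n$, and by Eq.~\eqref{eq:flat} so
do all its parts. A function that ignores $n$ is admissible on $N\cup n$ exactly when it
is admissible on $N$. By Lemma~\ref{lem:greatest}, on such functions $C_i$ acts as before
for $i\in N$, while $C_n$ is the identity and $D_n$ is zero.

Each order of $N$ arises from equally many orders of $N\cup n$. So the nonzero slices have
the same levels and the same weights as before. This proves Theorem~\ref{thm:main}(d).

\section{Independent Sources}
\label{app:independent}

This appendix proves Theorem~\ref{thm:independent}.

\subsection*{Nonnegativity and monotonicity}

Mutual independence of the sources and data processing give
\begin{align}
  \sum_{j\ne i}r_{ij}=\sum_{j\ne i}I(X_i';X_j)
  \le I(X_i';X_{N\setminus i})\le I(X_i';Y)=f(i).
  \label{eq:budget}
\end{align}
So the first two sums in Eq.~\eqref{eq:independent} place nonnegative masses on the atoms
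$i$ and $i\sep j$. The function $s$ vanishes on $\emptyset$ and on singletons. For
$i\notin A$, independence gives $I(X_i;Y|X_A)=I(X_i;YX_A)\ge f(i)$, and so
\begin{align*}
  s(A\cup i)-s(A)=I(X_i;Y|X_A)-f(i)+\sum_{j\in A}r_{ij}\ge0.
\end{align*}
By Lemma~\ref{lem:layers}, the last term of Eq.~\eqref{eq:independent} also contributes
nonnegative masses. This gives \ax{LP}, and hence \ax{M}.

\subsection*{Self-redundancy, symmetry, invariance, and continuity}

For $\alpha=\{A\}$, the first two sums total
$\sum_{i\in A}f(i)-\sum_{\{i,j\}\subseteq A}r_{ij}$. Adding $s(A)$ gives $f(A)$, which is
\ax{SR}. Properties \ax{S}, \ax{EI}, and \ax{CO} are inherited from $f$ and the $r_{ij}$.

\subsection*{Consistency and identity}

Suppose that $\alpha$ does not mention source $k$. Then $k\not\preceq\alpha$, and
$i\sep k\preceq\alpha$ exactly when $i\preceq\alpha$. So every $r_{ik}$ cancels from
Eq.~\eqref{eq:independent}. The remaining terms are the same in the system without $X_k$.
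This gives \ax{SC}. In a two-source system the redundancy is $r_{ij}$, which is the
$\Idep$ value.

To prove \IdAB{} for a non-nested pair, use \ax{SC} to delete the sources outside
$A\cup B$. Then $Y$ determines all remaining sources. So $X_i'=X_i$, every $r_{ij}$ is
zero, and $s=0$. Hence
\begin{align*}
  \Icap(A\sep B)=\sum_{i\in A\cap B}H(X_i)=I(X_A;X_B).
\end{align*}

Lastly, Eqs.~\eqref{eq:indep} and~\eqref{eq:budget} give $\Ipart(i)\ge\Idep(i)$. The Sum
example therefore shows that \ax{BP} fails.

\section{Limits on the Identity Axiom}
\label{app:limits}

This appendix proves Proposition~\ref{prop:limits}.

\subsection*{Noncovering pairs}

Choose $i\in A\setminus B$, $j\in B\setminus A$, and $k\notin A\cup B$. Let $X_i$ and
$X_j$ be independent uniform bits and let $X_k=X_i\oplus X_j$. Make the other sources
constant and put $Y=X_N$. Then $Y$ and $X_{A\cup B}$ determine each other, so \ax{LP} and
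\IdAB{} give $0\le\Icap(i\sep j)\le\Icap(A\sep B)=0$.

Permuting $i,j,k$ preserves the distribution up to a recoding of $Y$. By \ax{S} and
\ax{EI}, all three pairs have zero shared information. So no nonzero atom is reached by
two of these three sources. Then $3=f(i)+f(j)+f(k)\le f(N)=2$, a contradiction.

\subsection*{The error for three sources}

In a nonnegative decomposition, counting the atoms reached by single sources gives
\begin{align*}
  f(\{i,j\})&\ge f(i)+f(j)-\Icap(i\sep j),\\
  f(N)&\ge\sum_if(i)-\sum_{i<j}\Icap(i\sep j).
\end{align*}
With $f(A)=H(X_A)$, these say that $e_{ij}\ge0$ and $\sum_{i<j}e_{ij}\ge-c$.

Now consider our measure. The cells of a three-variable information diagram are
conditional entropies, conditional mutual informations, and $c$. If $c\ge0$,
Theorem~\ref{thm:main}(c) therefore gives $e_{ij}=0$.

Suppose that $c<0$. The remainder is tight, so it takes one value $G$ on all groups of
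size at least two. Put $a_i=g(i)$. Then
\begin{align*}
  I(X_i;X_j)=a_i+a_j-G,\qquad c=a_0+a_1+a_2-2G.
\end{align*}
Consider the order $(0,1,2)$, and write $b_j=I(X_0;X_j)$. By Lemma~\ref{lem:submodular},
$C_0g=(G-a_0)\chi_{\{1,2\}}$. So $\varphi=D_0g$ takes the values $a_0,b_1,b_2$ on the
singletons $0,1,2$, and the value $a_0$ on all larger groups. We use
Eq.~\eqref{eq:flat} to track the slices that come from each of these two functions.

Slices that come from $C_0g$ vanish at $\{0\}$. Slices that come from $\varphi$ attain
their maximum at $\{0\}$. Hence this order contributes $\varphi(j)=b_j$ to
$\Icap(0\sep j)$, for $j=1,2$.

Slices that come from $C_0g$ take equal values at $\{1\}$ and $\{2\}$. They contribute
$G-a_0=I(X_1;X_2)-c$ to $\Icap(1\sep2)$. Slices that come from $\varphi$ contribute
nothing to it. To see this, note that $b_1+b_2-a_0=c<0$. So $\varphi-b_2\chi_{\{0,2\}}$
increases with inclusion and is tight, and $b_2\chi_{\{0,2\}}$ is a part of $\varphi$ that
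vanishes at $\{1\}$. By Lemma~\ref{lem:greatest}, $(C_1\varphi)(2)=b_2$. Thus
$D_1\varphi$ vanishes at $\{2\}$ and $C_1\varphi$ vanishes at $\{1\}$, and the same holds
for their parts.

This order therefore gives $e_{01}=e_{02}=0$ and $e_{12}=-c$. The other orders are
symmetric. Averaging over all six gives $e_{ij}=-c/3$.

For \textsc{Xor Copy} we have $a_i=1$, $G=2$, and $b_j=0$. The order $(0,1,2)$ then places
one bit on $1\sep2$ and one bit on $0\sep12$. Averaging gives the entries of the table in
Sec.~\ref{sec:examples}.

\begin{thebibliography}{99}

\bibitem{WB} P.~L. Williams and R.~D. Beer. Nonnegative decomposition of multivariate
information. arXiv:1004.2515, 2010.

\bibitem{JEC} R.~G. James, J.~Emenheiser, and J.~P. Crutchfield. Unique information via
dependency constraints. \emph{J. Phys. A}, 52:014002, 2019. arXiv:1709.06653.

\bibitem{RBOJ} J.~Rauh, N.~Bertschinger, E.~Olbrich, and J.~Jost. Reconsidering unique
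information: Towards a multivariate information decomposition. In \emph{Proc. IEEE ISIT},
pages 2232--2236, 2014.

\bibitem{MMWG} P.~H. Matthias, A.~Makkeh, M.~Wibral, and A.~J. Gutknecht. Novel
inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.

\bibitem{HSP} M.~Harder, C.~Salge, and D.~Polani. Bivariate measure of redundant
information. \emph{Phys. Rev. E}, 87:012130, 2013.

\bibitem{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay. Quantifying
unique information. \emph{Entropy}, 16(4):2161--2183, 2014.

\bibitem{Liardi} A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri, and P.~A.~M. Mediano.
The mathematical landscape of partial information decomposition: A comprehensive review of
properties and measures. arXiv:2603.06678, 2026.

\bibitem{BROJ} N.~Bertschinger, J.~Rauh, E.~Olbrich, and J.~Jost. Shared information: New
insights and problems in decomposing information in complex systems. In \emph{Proc. ECCS
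2012}, pages 251--269. Springer, 2013.

\bibitem{MAR} T.~Mages, E.~Anastasiadi, and C.~Rohner. Non-negative decomposition of
multivariate information: From minimum to Blackwell-specific information. \emph{Entropy},
26(5):424, 2024.

\bibitem{KI} J.~W. Kay and R.~A.~A. Ince. Exact partial information decompositions for
Gaussian systems based on dependency constraints. \emph{Entropy}, 20(4):240, 2018.

\bibitem{RBOMJ} J.~Rauh, P.~K. Banerjee, E.~Olbrich, G.~Mont\'ufar, and J.~Jost.
Continuity and additivity properties of information decompositions. arXiv:2204.10982,
2022.

\bibitem{APV} N.~Ay, D.~Polani, and N.~Virgo. Information decomposition based on
cooperative game theory. \emph{Kybernetika}, 56(5):979--1014, 2020.

\bibitem{LCR} A.~Lyu, A.~Clark, and N.~Raviv. Multivariate partial information
decomposition: Constructions, inconsistencies, and alternative measures. arXiv:2508.05530,
2025.

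\bibitem{LCR2} A.~Lyu, A.~Clark, and N.~Raviv. Structural impossibility of
antichain-lattice partial information decomposition. arXiv:2604.03869, 2026.

\bibitem{VRM} N.~Van Santen, Y.~Rosseel, and D.~Marinazzo. Between Hi-Fi and MMI: The
overlap of redundancy and synergy in partial information decomposition. arXiv:2611.08131,
2026.

\bibitem{Yeung} R.~W. Yeung. A new outlook on Shannon's information measures. \emph{IEEE
Trans. Inf. Theory}, 37(3):466--474, 1991.

\bibitem{KY} T.~Kawabata and R.~W. Yeung. The structure of the $I$-measure of a Markov
chain. \emph{IEEE Trans. Inf. Theory}, 38(3):1146--1149, 1992.

\bibitem{JR} A.~Jansma and F.~E. Rosas. A theory of higher-order interactions through
mereological refinement. arXiv:2612.39013, 2026.

\bibitem{Shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to
the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

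\bibitem{Sprumont} Y.~Sprumont. Population monotonic allocation schemes for cooperative
games with transferable utility. \emph{Games Econ. Behav.}, 2(4):378--394, 1990.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear
inequalities. \emph{J. Res. Natl. Bur. Stand.}, 49(4):263--265, 1952.

\end{thebibliography}

\end{document}
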